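# Optimal Envy Bounds for Online Fair Division with Monotone Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ indivisible items arrive one at a time and each must be given at once to one of $n\ge2$ agents with monotone utilities. Aleksandrov and Walsh showed that envy-freeness up to one item cannot be guaranteed. We determine how many items must be removed instead. Let $q=\lceil m/n\rceil$. For a guarantee that holds with certainty, the answer is $q-1$ or $q$. If the input is fixed in advance and failure with probability $\delta\in(0,10^{-3}]$ is allowed, it is $\Theta(\min\{q,\sqrt{qL}\})$, where $L=\ln(n^2/\delta)$. If also $L\to\infty$ and $L=o(q)$, it is $(1+o(1))\sqrt{qL}$. The lower bounds need only 0/1 marginals and two distinct utility functions. The upper bounds are attained by a strategy-proof, possibly wasteful mechanism. The same orders of growth govern the amount of envy for submodular utilities with marginals at most 1 and, for fixed $n$, for matroid rank functions.

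## 1 Introduction

Most guarantees in online fair division assume additive utilities, so the worth of an item is settled when it arrives. This often fails in practice. A box of cartridges becomes useful to a charity only when a printer is donated. A delivery of rice is worth less once more rice follows. With such utilities, later items can change whether earlier decisions were fair.

Aleksandrov and Walsh [2] modelled this with arbitrary monotone utilities. They proved that no non-wasteful mechanism is envy-free up to one item (EF1), even with identical utilities and 0/1 marginals. They also proved that no mechanism at all is EF1 when utilities may differ, although a wasteful one is EF1 when they are identical [2, Theorems 4, 6 and 12]. These results do not say how close to envy-freeness a mechanism can come.

We answer this question. Put $q=\lceil m/n\rceil$ and $L=\ln(n^2/\delta)$, where $0<\delta\le10^{-3}$. Consider the least $k$ for which some mechanism is envy-free up to $k$ items with probability at least $1-\delta$ on every fixed input. Our main result (Theorem 4) is that
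$$k=\Theta\big(\min\{q,\sqrt{qL}\}\big),\qquad\text{and}\qquad k=(1+o(1))\sqrt{qL}\quad\text{if }L\to\infty,\ L=o(q).$$
If no failure is allowed, then $k$ is $q-1$ or $q$. Both upper bounds are attained by dealing the items into random bundles of nearly equal size. In the asymptotic range above, reading the utilities does not even improve the leading constant.

We first prove this theorem, using only 0/1 marginals and two utility functions for the lower bounds. We then show that complementarities are not the cause. Submodular utilities with marginals at most 1 force envy of the same order. So do utilities defined by bipartite matchings, apart from a factor $O(\log n)$ in the randomized bound. Lastly, we treat an unknown number of items, and non-wasteful mechanisms with non-zero marginals.

## 2 Related Work

For additive utilities with item values in $[0,1]$, Benadè et al. [4] obtain envy $\tilde O(\sqrt{m/n})$ deterministically, and show that the exponent is optimal against an adaptive adversary. For inputs fixed in advance, Halpern et al. [8] obtain envy $O(\sqrt{\log m})$ with high probability for fixed $n$. We show that neither guarantee extends to submodular utilities. For fixed $n$ and $\delta$, the optimal rates become $\Theta(m)$ and $\Theta(\sqrt m)$.

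The EF1 impossibility has also been strengthened within the additive domain. Neoh and Teh [15] exclude, for every fixed $k$, all multiplicative approximations of envy-freeness up to $k$ items against an adaptive adversary. For fixed inputs, Cohen, Teh and Wooldridge [5] show that approximate EF1 may hold only with probability $e^{-\Omega(n)}$. They also obtain a $(1-\varepsilon)$-approximation after removing $O(\varepsilon^{-1}\log(n/\delta))$ items. We consider smaller failure probabilities, and find the optimal number of removals for monotone utilities with no multiplicative loss.

With additive 0/1 utilities, envy at most 1 can be guaranteed [1]. Hosseini et al. [11] obtain $\frac12$-EF1 in online matching. Wang and Wei [17] extend this to matroid rank functions, and show with four items that $\frac12$ is optimal for deterministic non-wasteful mechanisms. Both papers allow some items to be discarded, which we do not. Kulkarni et al. [12] show that envy-freeability with subsidies cannot be maintained in this domain. Our lower bounds grow with $m$ and cover randomized and wasteful mechanisms.

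Offline, EF1 allocations always exist for monotone utilities [14], so our lower bounds are due to online arrival. Our upper bound combines two existing ideas. The first is that two bisections in which the same agent is very envious must overlap. This underlies the link to generalized Kneser graphs found by Kyropoulou, Suksompong and Voudouris [13] and developed in [3]. The second is the martingale analysis of sampling without replacement [7, 16]. Concentration has also been applied to non-additive offline division in [6, 9].

## 3 Online Fair Division with Monotone Utilities

There are agents $[n]$, with $n\ge2$, and items $O=\{o_1,\dots,o_m\}$, with $m\ge1$, arriving in this order. Let $O_t=\{o_1,\dots,o_t\}$. A *problem* gives each agent $i$ a monotone utility $u_i:2^O\to\mathbb R_{\ge0}$ with $u_i(\emptyset)=0$. Its *marginals* are the numbers $u_i(S\cup\{o\})-u_i(S)$ for $o\notin S$. An item is *null* if all its marginals are zero for all agents.

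A utility is *submodular* if its marginals do not increase as $S$ grows. In a *matching utility*, the agent has a set of slots, each item fits some of them, and $u_i(S)$ is the size of a maximum matching of $S$ to slots. Matching utilities are matroid rank functions, so they are submodular with 0/1 marginals.

At round $t$, a *mechanism* sees all utilities on all subsets of $O_t$ and irrevocably gives $o_t$ to an agent. It may randomize, and it knows $n$ and $m$. This is more information than the marginal bids of [2], which only strengthens our lower bounds. The problem is fixed before any random choice, and fairness is evaluated under sincere reports. The final allocation is $\pi=(\pi_1,\dots,\pi_n)$.

A mechanism is *non-wasteful* if each item goes to an agent with a positive marginal for it, given their current bundle, whenever there is one. We require this only in Section 7.2.

Throughout, we write
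$$q=\lceil m/n\rceil,\qquad L=\ln(n^2/\delta),\qquad \lambda=\min\{q,\sqrt{qL}\}.$$
The constants hidden in our results are absolute.

## 4 Axiomatic Properties

We measure unfairness both in items and in utility.

**Definition 1** (Envy-freeness up to $k$ items, EF$k$). An allocation $\pi$ is *EF$k$* if, for all agents $i\ne j$, some $X\subseteq\pi_j$ with $|X|\le k$ satisfies $u_i(\pi_i)\ge u_i(\pi_j\setminus X)$.

**Definition 2** (Envy). The *envy* of $\pi$ is $\max_{i,j}\,(u_i(\pi_j)-u_i(\pi_i))$.

If all marginals are at most 1, an EF$k$ allocation has envy at most $k$. We prove upper bounds for EF$k$ and lower bounds for envy, so with such marginals each bound applies to both measures.

**Definition 3** (Optimal number of removals). For $\delta\in[0,1)$, let $\kappa(n,m,\delta)$ be the least integer $k\ge0$ such that some mechanism is EF$k$ with probability at least $1-\delta$ in every problem with $n$ agents and $m$ items.

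A mechanism is *strategy-proof* if no agent can raise their expected utility by misreporting, even knowing all future items. It is *envy-free ex ante* if $\mathbb E\,u_i(\pi_i)\ge\mathbb E\,u_i(\pi_j)$ for all $i,j$.

## 5 General Marginal Utilities

We begin with a mechanism. We then show that it is essentially optimal, first for guarantees that always hold and then for guarantees that may fail.

### 5.1 A Strategy-Proof Mechanism

> **Shuffle**$(b_1,b_2,\dots)$: Split the rounds into consecutive blocks, where block $\tau$ has $nb_\tau$ rounds. Independently for each block, assign its rounds to the agents uniformly at random, subject to each agent getting $b_\tau$ of them. Give each item to the agent assigned to its round.

Shuffle ignores all reports, so it is strategy-proof. Its distribution is symmetric in the agents, so it is envy-free ex ante.

**Theorem 1.** *Suppose that the $m$ items meet $T$ blocks, and let $V=\sum_{\tau\le T}(b_\tau+1)$. For all monotone utilities and integers $k\ge0$, Shuffle fails to be EF$k$ with probability at most $n(n-1)e^{-(k+1)^2/V}$.*

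*Proof.* Fill the last block with null items, which does not affect EF$k$. Fix $i\ne j$ and condition on $U=\pi_i\cup\pi_j$. Then $\pi_i$ is uniform on the family $\mathcal H$ of subsets of $U$ that contain half of the items of $U$ in each block. Let $\mathcal F$ consist of those $A\in\mathcal H$ for which the EF$k$ condition of $i$ towards $j$ fails when $\pi_i=A$. Let $\rho=|\mathcal F|/|\mathcal H|$, and assume $\rho>0$.

We claim that $|U\setminus(A\cup B)|\ge k+1$ for all $A,B\in\mathcal F$. By symmetry, suppose $u_i(B)\le u_i(A)$. Removing $U\setminus(A\cup B)$ from $U\setminus A$ leaves $B\setminus A$, which is worth at most $u_i(B)\le u_i(A)$. Since $A\in\mathcal F$, more than $k$ items were removed.

Define $f(S)=\min_{B\in\mathcal F}|S\setminus B|$ on $\mathcal H$. For $A\in\mathcal F$, we have $f(A)=0$ and $f(U\setminus A)\ge k+1$. Exchanging one item of $S$ for another changes $f$ by at most 1.

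Reveal $\pi_i$ block by block, listing its items within each block in random order. Consider step $\ell$ in a block with $b_\tau=b$, and two possible next items $y,z$. Transposing $y$ and $z$ couples the two conditional distributions. The coupled sets coincide with probability $(b-\ell)/(2b-\ell)$, and otherwise differ by one exchange. So the conditional expectation of $f$ at this step ranges over an interval of length at most $b/(2b-\ell)$. Moreover,
$$\sum_{\ell=1}^{b}\frac{b^2}{(2b-\ell)^2}\le b(b+1)\sum_{x=b}^{2b-1}\frac1{x(x+1)}=\frac{b+1}2 .$$
Hoeffding's lemma states that $\mathbb Ee^{\theta X}\le e^{\theta^2c^2/8}$ if $X$ has mean zero and lies in an interval of length $c$. Applying it at each step gives $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2V/16}$ for all real $\theta$. For $\theta>0$, it follows that
$$\rho^2e^{\theta(k+1)}\le\mathbb Ee^{\theta f}\cdot\mathbb Ee^{-\theta f}\le e^{\theta^2V/8}.$$
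Taking $\theta=4(k+1)/V$ gives $\rho\le e^{-(k+1)^2/V}$. Average over $U$ and sum over ordered pairs of agents. ⋄

With one block and $b_1=q$, every bundle has at most $q$ items. Hence Shuffle$(q)$ is always EF$q$. It is also EF$k$ for $k=\lfloor\sqrt{(q+1)L}\rfloor$ with probability at least $1-\delta$.

### 5.2 Guarantees with Certainty

EF$q$ is a very weak guarantee here, as it lets an agent disregard an entire bundle. It can be improved by at most one item.

**Theorem 2.** *For every mechanism, there is a problem with 0/1 marginals and at most two distinct utility functions in which, with positive probability, every agent receives utility 0 and the envy is at least $q-1$.*

*Proof.* Split the agents into two non-empty groups. The members of a group $\Gamma$ share a utility $u$, which we define round by round along choices that the mechanism makes with positive probability. If $\pi$ is the allocation of $O_{t-1}$, put
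$$u(S\cup\{o_t\})=\min\Big\{u(S)+1,\ \min_{i\in\Gamma}|S\setminus\pi_i|\Big\}\qquad\text{for }S\subseteq O_{t-1}.$$
We show by induction that $u$ has 0/1 marginals, that $u(\pi_i)=0$ for $i\in\Gamma$, and that $u(\pi_j)=\max\{|\pi_j|-1,0\}$ for $j\notin\Gamma$.

The hypothesis gives $u(S)\le|S\setminus\pi_i|$ for $i\in\Gamma$. So the marginals of $o_t$ are 0 or 1. The same holds for the other items, because a minimum of integer functions with 0/1 marginals has 0/1 marginals. If $o_t$ goes to $i\in\Gamma$, the new bundle has value 0. If it goes to $j\notin\Gamma$, the new bundle has value $|\pi_j|$, one less than its size. This completes the induction.

Some final bundle has at least $q$ items. Each agent outside its owner's group envies it by at least $q-1$. ⋄

### 5.3 Guarantees with High Probability

The previous problem is tailored to one run of the mechanism. We now need problems that defeat many runs. All our constructions have two phases. On a prefix $P$ of the items, the agents share a utility $r$. The later items reveal differences between the items of $P$.

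Call an allocation $A=(A_1,\dots,A_n)$ of $P$ *$k$-even* if the values $r(A_i)$ differ by at most $k$. The *padded problem* gives every agent the utility $S\mapsto r(S\cap P)$. In the rest of this section and in Section 6, we assume $0<\delta\le10^{-3}$.

**Lemma 1.** *Consider a distribution over finitely many problems, in each of which all utilities agree with $r$ on subsets of $P$. Suppose that, for each $k$-even $A$, with probability at least $2\delta$ every allocation extending $A$ has envy above $k$. Then every mechanism has envy above $k$ with probability more than $\delta$ in one of these problems or in the padded problem.*

*Proof.* The allocation of $P$ has the same distribution in all these problems. If the conclusion fails in the padded problem, this allocation is $k$-even with probability at least $1-\delta$. Draw a problem independently of the mechanism's random choices. The envy then exceeds $k$ with probability at least $2\delta(1-\delta)>\delta$, so this also holds in some fixed problem. ⋄

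We also need a standard binomial estimate, which we prove in the form we use. Let $Z_a$ be a sum of $a$ independent uniform signs, and put
$$p=12\sqrt\delta/n=12e^{-L/2}.$$

**Lemma 2.** *For positive integers $a,t$, we have $\Pr[Z_a\ge t]\ge p$ in each of these cases:*

*(a) $t\le\min\{a,\sqrt{aL}/80\}$;*

*(b) $t\le(1-\varepsilon)\sqrt{aL}$ and $M\le L\le a/M$, where $\varepsilon\in(0,1)$ and $M$ is large enough in terms of $\varepsilon$ alone.*

*Proof.* Put $x=t/\sqrt a$ and $\mu=(x+2)/\sqrt a$. Suppose first that $\mu\le1/2$, and bias each sign to have mean $\mu$. By Chebyshev's inequality, the biased sum lies in $[t,t+4\sqrt a]$ with probability at least $3/4$. For a sequence with sum $z$ in this interval, the logarithm of the ratio of its biased and unbiased probabilities is
$$a\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}+(z-a\mu)\operatorname{artanh}\mu\ \le\ \frac{a\mu^2/2+2\sqrt a\,\mu}{1-\mu^2}\ \le\ \frac{(x+4)^2}{2(1-\mu^2)}.$$
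Therefore
$$\Pr[Z_a\ge t]\ge\frac34\exp\Big(-\frac{(x+4)^2}{2(1-\mu^2)}\Big).\tag{1}$$
In case (b), $\mu\le3/\sqrt M$ and $x\le(1-\varepsilon)\sqrt L$. For large $M$, the fraction in the exponent is at most $L/2-\ln16$, as required.

For (a), we show that $\Pr[Z_a\ge t]\ge\frac25e^{-484x^2}$.

- If $x\le1/5$, note that $Z_a$ takes at most $t$ values in $(-t,t)$, each with probability at most $1/\sqrt a$. The tail is thus at least $(1-x)/2\ge2/5$.
- If $x>1/5$ and $\mu\le1/2$, use (1) and $x+4\le21x$.
- If $x>1/5$ and $\mu>1/2$, then $\sqrt a<22x$. Since $t\le a$, the tail is at least $2^{-a}\ge e^{-484x^2}$.

Finally, $484x^2\le L/12\le L/2-\ln30$, because $L\ge\ln4000$. ⋄

If $N$ independent events each have probability at least $y$, one of them occurs with probability at least $Ny/(1+Ny)$. Put $h=\lfloor n/2\rfloor\ge n/3$. Since $hp/2\ge2\sqrt\delta$, we obtain:

> (∗) Among $h$ independent events, each of probability at least $p/2$, one occurs with probability at least $\sqrt{2\delta}$.

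Each lower bound below shows that the envy exceeds an integer $k$. We may always assume $k\ge1$. Indeed, if $o_1$ is worth 1 to everyone and the other items are null, every allocation has envy 1.

**Theorem 3.** *Let $0<\delta\le10^{-3}$. For every mechanism, there is a problem with 0/1 marginals and at most two distinct utility functions in which the envy is at least $\lambda/250$ with probability more than $\delta$. If $L\to\infty$ and $L=o(q)$, then $\lambda/250$ can be replaced by $(1-o(1))\sqrt{qL}$.*

*Proof.* For the first claim, let $k=\lfloor\lambda/250\rfloor$. For the second, fix $\varepsilon\in(0,1/2)$ and let $k=\lfloor(1-2\varepsilon)\sqrt{qL}\rfloor$. Put $s=\lfloor m/n\rfloor-3k-2$. We have
$$\Pr[Z_a\ge k+1]\ge p\qquad\text{for all integers }a\in[s-k,s+k].\tag{2}$$
In the first case, this follows from Lemma 2(a), since $a\ge q-7k\ge q/2$ and $k+1\le\lambda/125$. In the second, $a=(1-o(1))q$, so Lemma 2(b) eventually applies.

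Let $P=O_{ns}$, $r(S)=|S|$ and $\theta=\lfloor s/2\rfloor+k+1$. Choose a uniformly random subset $G\subseteq P$, and define
$$v(S)=\min\big\{|S|,\ \max\{|S\cap P|,\ \theta+|S\cap G|\}\big\}.$$
This utility has 0/1 marginals and equals $|S|$ on subsets of $P$. Independently give each agent either $v$ or the *counting* utility $|S|$, each with probability $1/2$.

Fix a $k$-even allocation $A$ of $P$. All its bundle sizes lie in $[s-k,s+k]$. Sort the agents by bundle size. Let $I$ be the first $h$ agents and $J$ the last $h$, and let $a$ be the largest bundle size in $I$.

- Call $i\in I$ *poor* if $i$ has utility $v$ and $|A_i\cap G|\le(a-k-1)/2$.
- Call $j\in J$ *rich* if $j$ has the counting utility and $|A_j\cap G|\ge(a+k+1)/2$.

These $2h$ events are independent, as the bundles are disjoint. Since $|A_i|\le a\le|A_j|$, each has probability at least $p/2$ by (2). By (∗), with probability at least $2\delta$ there are both a poor agent $i$ and a rich agent $j$.

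In this case, suppose that $\pi$ extends $A$ and has envy at most $k$. Some bundle has at least $m/n$ items, and $j$ has the counting utility. Hence
$$|\pi_j|\ge m/n-k\ge s+2k+2\ge\theta+(a+k+1)/2 .$$
As $j$ is rich, $v(\pi_j)\ge\theta+(a+k+1)/2$. On the other hand, $\theta\ge(a+k+1)/2$, so
$$v(\pi_i)\le\max\{a,\ \theta+(a-k-1)/2\}=\theta+(a-k-1)/2 .$$
Thus $i$ envies $j$ by at least $k+1$, a contradiction.

By Lemma 1 and integrality, the envy is at least $k+1$ with probability more than $\delta$ in some fixed problem. Both claims follow, as $\varepsilon$ was arbitrary. ⋄

We can now state the main result.

**Theorem 4.** *Let $n\ge2$ and $m\ge1$.*

*(a) $q-1\le\kappa(n,m,0)\le q$.*

*(b) If $0<\delta\le10^{-3}$, then $\frac1{250}\min\{q,\sqrt{qL}\}\le\kappa(n,m,\delta)\le\min\{q,\sqrt{(q+1)L}\}$.*

*(c) If also $L\to\infty$ and $L=o(q)$, then*
$$\kappa(n,m,\delta)=(1+o(1))\sqrt{\frac mn\ln\frac{n^2}{\delta}} .$$

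*The lower bounds hold even with 0/1 marginals and at most two distinct utility functions. The upper bounds are attained by one mechanism that is strategy-proof and envy-free ex ante.*

*Proof.* The upper bounds hold for Shuffle$(q)$ by Theorem 1 and the remark after it. The lower bounds follow from Theorems 2 and 3, since with 0/1 marginals an EF$k$ allocation has envy at most $k$. ⋄

With a single utility function, EF1 can be guaranteed [2, Theorem 12]. A second utility function therefore already produces the worst case, up to the precision of Theorem 4.

## 6 Diminishing Marginal Utilities

The utilities above have complementarities. We next show that large envy is unavoidable without them.

### 6.1 Submodular Utilities

We hide the differences between items in a small perturbation of a concave function of the bundle size. As is usual in such constructions, the concavity keeps the utility submodular.

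**Theorem 5.** *Let $0<\delta\le10^{-3}$. For every mechanism, there is a problem with at most two distinct utility functions, both submodular with marginals in $[0,1]$, in which the envy is $\Omega(\lambda)$ with probability more than $\delta$.*

*Proof.* Let $k=\lfloor c\lambda\rfloor\ge1$ for a small absolute constant $c$. Put $s=\lfloor m/(4n)\rfloor$, $w=4s$ and $\alpha=e^{-1/w}$. As $q\ge1/c$, we can choose $c$ so that $w\ge q/2$, $k\le w/40$, and Lemma 2(a) applies to $t=300k$ and every $a\ge w/6$.

Let $P$ be the first $ns$ items and $Q$ the next $3ns$. All other items are null, and we omit them from bundles. For $H\subseteq P$, define
$$\Phi_H(S)=\alpha^{|S|}\Big(1+\tfrac14\alpha^{|S\cap H|}\big(1-\alpha^{|S\cap Q|}\big)\Big),\qquad v_H(S)=\frac w2\big(1-\Phi_H(S)\big).$$
On subsets of $P$, every $v_H$ equals $r(S)=\frac w2(1-\alpha^{|S|})$.

*Submodularity.* Write $\Phi_H=f_0+\frac14f_1-\frac14f_2$, where
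$$f_0(S)=\alpha^{|S|},\qquad f_1(S)=\alpha^{|S|+|S\cap H|},\qquad f_2(S)=\alpha^{|S|+|S\cap(H\cup Q)|}.$$
Each $f_\ell$ has the form $\prod_{o\in S}\beta_o$ with $\beta_o\in\{\alpha,\alpha^2\}$. Adding $o$ lowers it by $(1-\beta_o)f_\ell(S)$. Its second difference in distinct items $o,o'$ is $(1-\beta_o)(1-\beta_{o'})f_\ell(S)$. Also, $f_\ell\le f_0$ and $1-\beta_o\le2(1-\alpha)$.

So adding an item lowers $\Phi_H$ by between $\frac12(1-\alpha)f_0(S)$ and $\frac32(1-\alpha)f_0(S)$, and all second differences of $\Phi_H$ are non-negative. Since $w(1-\alpha)\le1$, the utility $v_H$ is submodular with marginals in $[0,1]$.

Choose a uniformly random subset $G\subseteq P$. Give $v_G$ to the odd agents and $v_{P\setminus G}$ to the even agents.

*Bundle sizes.* Fix a $k$-even allocation $A$ of $P$. The numbers $\alpha^{|A_i|}$ differ by at most $2k/w\le1/20$, and the average bundle size is $w/4$. So all these numbers are within $1/20$ of $e^{-1/4}$, which gives
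$$w/6\le|A_i|\le w/3 .$$
Suppose that $\pi$ extends $A$ and has envy at most $k$. Let $x\le w\le y$ be its smallest and largest bundle sizes. Since $\alpha^{|S|}\le\Phi_H(S)\le\frac54\alpha^{|S|}$, the envy bound for the owner of the smallest bundle gives $\alpha^x-\frac54\alpha^y\le\frac1{20}$. Hence
$$\alpha^x\le\tfrac54e^{-1}+\tfrac1{20}<e^{-2/3},\qquad \alpha^y\ge\tfrac45\big(e^{-1}-\tfrac1{20}\big)>e^{-2}.$$
Every bundle of such a $\pi$ thus satisfies $2w/3\le|\pi_i|\le2w$ and $|\pi_i\cap Q|\ge w/3$.

*Mutual envy.* By Lemma 2(a) and (∗), with probability at least $2\delta$ there are an odd agent $i$ and an even agent $j$ with
$$|A_i\setminus G|-|A_i\cap G|\ge t,\qquad|A_j\cap G|-|A_j\setminus G|\ge t .$$
For any $\pi$ as above, the size bounds and the mean value theorem give
$$v_G(\pi_j)-v_{P\setminus G}(\pi_j)=\frac w8\,\alpha^{|\pi_j|}\big(1-\alpha^{|\pi_j\cap Q|}\big)\big(\alpha^{|A_j\setminus G|}-\alpha^{|A_j\cap G|}\big)\ge\frac{e^{-2}(1-e^{-1/3})e^{-1/3}}8\,t>\frac t{300}=k.$$
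Symmetrically, $v_{P\setminus G}(\pi_i)-v_G(\pi_i)>k$. Adding the two inequalities yields
$$\big(u_i(\pi_j)-u_i(\pi_i)\big)+\big(u_j(\pi_i)-u_j(\pi_j)\big)>2k .$$
So no such $\pi$ exists, and Lemma 1 applies. ⋄

By Theorem 1, this bound has the optimal order in $n$, $m$ and $\delta$ simultaneously.

### 6.2 Matching Utilities

We now require submodularity and 0/1 marginals together. Guarantees that hold with certainty remain linear in $q$.

**Theorem 6.** *Let $k\ge0$ be an integer with $q\ge3k+2$. No mechanism guarantees envy at most $k$ with certainty, even with matching utilities.*

*Proof.* Suppose that some mechanism does, and follow choices that it makes with positive probability. Present items that each fit, for every agent, one new slot. All remaining items could be null, so the bundle sizes never differ by more than $k$.

Stop when every bundle first has at least $k+1$ items. This happens by round $m$, because $q\ge2k+1$. The current bundles satisfy $k+1\le|A_i|\le2k+1$.

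Let every later item fit, for agent $i$, exactly the slots of the items in $A_i$. Take a final bundle $\pi_j$ with at least $q$ items, and any $i\ne j$. Then $u_i(\pi_i)=|A_i|$, whereas
$$u_i(\pi_j)=\min\{|\pi_j|,\ |A_i|+|A_j|\}\ge|A_i|+k+1 .$$
This is a contradiction. ⋄

For the randomized bound, we connect the early items to the slots by an expander graph. Many pairs of bundles then depend on largely different slots, whatever the mechanism does. The construction of the graph is standard (see [10]).

**Theorem 7.** *Let $0<\delta\le10^{-3}$. For every mechanism, there is a problem with matching utilities in which, with probability more than $\delta$, the envy is*
$$\Omega\big(\min\{q/\log n,\ \sqrt{qL/\log n}\}\big).$$

*Proof.* Put $\ell=\lceil\log_2n\rceil+1$, $d=4\ell$, $s=\lfloor m/(193dn)\rfloor$ and $K=192ds$. Let $k=\lfloor c\min\{q/d,\sqrt{qL/d}\}\rfloor\ge1$ for a small absolute constant $c$. As $q/d\ge1/c$, we can choose $c$ so that $s\ge q/(400d)$, $k\le s/2$, and Lemma 2(a) applies to $t=4k+1$ and every $a\ge s/12$. Let $P=O_{ns}$. Call the other items *late*. There are at least $nK$ of them.

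*The graph.* Split a set $Y$ of $K$ slots into $d$ groups of size $192s$. Let each item of $P$ fit one independent uniform slot from each group. If a set of $b\le6s$ items fits fewer than $3db/4$ slots, at least $\ell b$ of its $db$ choices repeat an earlier choice. This has probability at most $2^{db}(b/(192s))^{\ell b}=(b/(12s))^{\ell b}$. Now
$$\sum_{b=1}^{6s}\Big(\frac{ens}b\Big)^b\Big(\frac b{12s}\Big)^{\ell b}\le\sum_{b\ge1}\Big(\frac{en}{12}\,2^{1-\ell}\Big)^b<1 .$$
So we may fix a graph in which every $B\subseteq P$ with $|B|\le6s$ fits at least $3d|B|/4$ slots. By Hall's theorem, each such $B$ can be fully matched. By counting edges, at least $d|B|/2$ slots fit exactly one item of $B$. Every agent uses a copy of this graph on $P$. Let $r$ be the resulting utility.

*The late items.* Fix $h$ disjoint pairs of agents, and do the following independently for each pair. Form $U\subseteq Y$ by keeping each slot independently with probability $1/d$. Let $W$ be a uniformly random subset of $U$. Choose one member of the pair uniformly to be *selective*. For that member, the late items fit exactly the slots in $Y\setminus W$. For all non-selective agents, the late items fit every slot.

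Fix a $k$-even allocation $A$ of $P$. Some bundle has at least $s$ items, and hence value at least $s$. So every bundle has at least $s-k\ge s/2$ items. Fewer than $n/6$ pairs hold more than $6s$ items. Thus at least $n/6$ pairs $\{i,j\}$ satisfy $s\le|B|\le6s$, where $B=A_i\cup A_j$. Consider such a pair, and let $g(S)$ be the size of a maximum matching of $S\subseteq P$ into its set $W$.

*Claim: if $i$ is selective and $g(A_j)-g(A_i)>2k$, every extension $\pi$ of $A$ has envy above $k$.*

Suppose that $\pi$ has envy at most $k$. Some bundle contains at least $K$ late items and is worth $K$ to $j$. Hence $|\pi_j|\ge K-k$.

Take a maximum matching of $A_j$ into $W$ and enlarge it along augmenting paths in the whole graph. Matched slots stay matched, so we obtain a matching of all of $A_j$ that uses $g(A_j)$ slots of $W$. Filling the free slots outside $W$ with late items gives
$$u_i(\pi_j)\ge\min\{|\pi_j|,\ K-|W|+g(A_j)\}\ge K-|W|+g(A_j)-k .$$
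No late item fits $W$ for agent $i$, so $u_i(\pi_i)\le K-|W|+g(A_i)$. Hence $i$ envies $j$ by more than $k$. This proves the claim.

*The probability.* Call a slot of $U$ *isolated* if it fits exactly one item of $B$, and that item fits no other slot of $U$. The number $a$ of isolated slots is at most $|B|$, and
$$\mathbb E\,a\ge\frac{d|B|}2\cdot\frac1d\Big(1-\frac1d\Big)^{d-1}\ge\frac{|B|}{2e}.$$
So $a\ge|B|/12\ge s/12$ with probability at least $\frac1{2e}-\frac1{12}>\frac1{10}$.

Condition on such a set $U$, and on which non-isolated slots lie in $W$. Each isolated slot forms, with its item, a component of the graph between $B$ and $U$. Hence $g(A_j)-g(A_i)$ is distributed as a constant plus $Z_a/2$. Apply Lemma 2(a) to the tail on the side of this constant. It shows that $|g(A_j)-g(A_i)|>2k$ with conditional probability at least $p$. The member with the smaller value of $g$ is selective with probability $1/2$.

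The claim therefore applies to each of at least $n/6$ independent pairs with probability at least $p/20$. Since $np/120=\sqrt\delta/10\ge3\delta$, it applies to some pair with probability at least $3\delta/(1+3\delta)\ge2\delta$. Lemma 1 completes the proof. ⋄

For fixed $n$, this matches Theorem 1 up to a constant factor. For every $n$, it gives envy $\Omega(\sqrt{m/n})$ once $m\ge n\log^2n$. By comparison, additive 0/1 utilities admit envy at most 1 [1].

## 7 Extensions

So far, the mechanism knew $m$ and was allowed to be wasteful. We consider both assumptions in turn.

### 7.1 An Unknown Number of Items

The leading constant can be attained without knowing when the items stop.

**Theorem 8.** *For all monotone utilities, every fixed $m$ and every $\delta\in(0,1)$:*

*(a) Shuffle$(1,1,1,\dots)$ is always EF$q$, and is EF$\lfloor\sqrt{2qL}\rfloor$ with probability at least $1-\delta$;*

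*(b) Shuffle$(1,2,3,\dots)$ is EF$\lfloor\sqrt{(q+3\sqrt q)L}\rfloor$ with probability at least $1-\delta$.*

*Proof.* In (a), bundles have at most $q$ items and $V=2q$. In (b), if the items meet $T$ blocks, then $T(T-1)/2\le q-1$. So $T\le\sqrt{2q}+\frac12$, and $V=T(T-1)/2+2T\le q+3\sqrt q$. Apply Theorem 1. ⋄

### 7.2 Non-wasteful Mechanisms

When marginals can be zero, our upper bounds need wastefulness. Suppose that all agents have utility $\max\{|S|-1,0\}$. A non-wasteful mechanism must give every item to the agent who received the first one, and the envy is $m-1$. With non-zero marginals, which is the other domain studied in [2], this obstacle disappears.

**Theorem 9.** *The bounds (a)–(c) of Theorem 4 remain valid if $\kappa$ is defined using only utilities with non-zero marginals and only non-wasteful mechanisms.*

*Proof.* In this domain, every agent has a positive marginal for every item. So Shuffle is non-wasteful on it, and the upper bounds hold.

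For the lower bounds, take a mechanism for this domain. Given utilities $u_i$ with 0/1 marginals, run it on $u_i(S)+|S|/(m+1)$. The added term lies in $[0,1)$ and each $u_i$ is integer-valued. So an allocation that is EF$k$ for the new utilities is also EF$k$ for the original ones. Theorems 2 and 3 apply to this simulation. ⋄

## 8 Conclusions

We replaced the impossibility of EF1 for monotone utilities by the optimal number of removals. We found this number within one item for guarantees with certainty. For $0<\delta\le10^{-3}$, we found it within a constant factor, and asymptotically exactly when $L\to\infty$ and $L=o(q)$. Table 1 summarizes the results.

**Table 1.** The best $k$ for EF$k$, allowing wasteful mechanisms. Here $q=\lceil m/n\rceil$, $L=\ln(n^2/\delta)$ and $\lambda=\min\{q,\sqrt{qL}\}$. The last three rows also hold for the amount of envy.

| Utilities | With certainty | With probability $1-\delta$, for $0<\delta\le10^{-3}$ |
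|---|---|---|
| monotone | $q-1$ or $q$ [T4] | $\Theta(\lambda)$ [T4] |
| non-zero marginals | $q-1$ or $q$ [T9] | $\Theta(\lambda)$ [T9] |
| 0/1 marginals | $q-1$ or $q$ [T1, T2] | $\Theta(\lambda)$ [T1, T3] |
| submodular, marginals at most 1 | $\Theta(q)$ [T1, T6] | $\Theta(\lambda)$ [T1, T5] |
| matching | $\Theta(q)$ [T1, T6] | $O(\lambda)$ and $\Omega(\min\{q/\log n,\sqrt{qL/\log n}\})$ [T1, T7] |

We leave open the logarithmic gap in $n$ for matching utilities and the leading constant for the amount of envy with submodular utilities. Our constructions also rely on the order of arrival, so it would be interesting to know the optimal bounds when items arrive in random order.
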